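\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\bP{\mathbb P}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\dist{\mathbf d}
\def\Vpos{V_{\rm pos}}
\def\Vbit{V_{\rm bit}}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\title{Mean-field control with additive sub-diffusive noise:\\ memoryless feedback and its dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of mean-field stochastic differential equations (MF-SDEs) on $\R^d$ with additive noise $B_{L_t}$, where $B$ is a Brownian motion and $L$ is the inverse of any independent strictly increasing subordinator. The control is unconstrained and enters the $dt$-drift additively. The state is in general not Markov, and optimal controls can depend on how long the particle has been trapped. Under boundedness, Lipschitz and growth assumptions on the data, we prove that for $d\ge2$ the marginal laws and the cost of every admissible adapted control are nevertheless limits of those of Lipschitz feedbacks $v(t,X_t)$. For $d=1$, such feedbacks have the same value as feedbacks that also observe whether the particle is trapped. They have the adapted value in all problems whose $dt$-cost is convex in the control if and only if the L\'evy measure is exponential or zero. When $d\ge 2$ and the control appears only in the $dt$-terms, with a convex and quadratically coercive cost, one fixed vector field steers $N$ agents within $\eps$ of the fully informed optimum for all large $N$. An explicit example shows that the infimum over feedbacks need not be attained.
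\end{abstract}

\section{Introduction}\label{S:1}

Mean-field control aims to replace the coordination of many interacting agents by the choice of one vector field. For agents driven by Brownian motions, this reduction is a theorem with two parts. The value of the $N$-agent problem converges to that of a McKean--Vlasov problem. In the latter, under a convexity condition, nothing is lost by using controls of the form $v(t,X_t)$. See Lacker \cite{La} for both parts. The second rests on the mimicking theorem of Gy\"ongy \cite{Gy} and its extensions \cite{BS,LSZ}.

Sub-diffusions model particles that are repeatedly immobilized for random lengths of time. The basic example is $W_t:=B_{L_t}$, where $B$ is a Brownian motion and $L$ is the inverse of an independent subordinator $S$; see \cite{MSc}. Each jump of $S$ produces an interval, called a trap, on which $W$ is constant. Zhang and Chen \cite{ZC1} introduced controlled MF-SDEs driven by $W$ and proved maximum principles for them when $S$ has positive drift. One of their stated motivations is to design policies for large populations that do not need to track individuals.

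It is not clear that good policies of this kind exist. To make $W$ a Markov process in its own filtration, one adjoins the age of the current trap \cite{MSt}. Two agents at the same place with different ages have different futures, and a planner would like to give them different instructions. The existing theory uses individual information of this sort. The controls in \cite{ZC1} are adapted to the whole history of $W$. The maximum principle for general subordinators in \cite{ZC2} is illustrated by an optimal control that depends on the age. The dynamic programming principle in \cite{ZC3} takes the remaining trapping time as a state variable. Feng and Meng \cite{FM} construct asymptotically optimal strategies for linear quadratic teams, when $S$ has positive drift, and each of their agents uses its own history.

In this paper we determine when individual histories can be discarded for equations of the form
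$$
dX_t=\big(b(t,X_t,\mu_t)+u_t\big)\,dt+\delta(t,X_t,\mu_t,u_t)\,dL_t+dW_t,
$$
where $\mu_t$ is the law of $X_t\in\R^d$. The subordinator is only required to be strictly increasing, so stable subordinators are included. The coefficients $b$ and $\delta$ are Lipschitz, and bounded in $(x,\mu)$. The costs are continuous, with at most linear growth in $x$ and quadratic growth in $u$; see Hypothesis \ref{H:3.1}. No convexity in $x$ or $\mu$ is assumed. Let $V$ be the value over adapted controls and $\Vpos$ the value over bounded Lipschitz feedbacks $v(t,X_t)$.

\medskip

Our principal results are Theorems \ref{T:5.2}, \ref{T:6.1}, \ref{T:7.2} and \ref{T:8.2}. They can be summarized as follows.

\begin{enumerate}
\item[\rm (i)] If $d\ge2$, the marginal laws and the cost of every admissible control can be approximated by those of position feedbacks. In particular, $\Vpos=V$.

\item[\rm (ii)] If $d=1$, then $\Vpos$ equals the value over feedbacks that observe the position and one further bit, namely whether the particle is trapped. The equality $\Vpos=V$ holds for all problems whose $dt$-cost is convex in $u$ if and only if the L\'evy measure of $S$ is exponential or zero.

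\item[\rm (iii)] Suppose that $u$ appears only in the $dt$-terms and that its cost is convex and quadratically coercive. If $d\ge2$, or if the L\'evy measure is exponential or zero, then for each $\eps>0$ a single vector field is $\eps$-optimal for $N$ agents for all large $N$. The comparison is with a planner who observes every path and instructs each agent separately.

\item[\rm (iv)] The approximation in (i) cannot be made exact. For every nonzero L\'evy measure there is a problem whose optimal control is not a Borel function of $(t,X_t)$.
\end{enumerate}

The reason for (i) is that a trapped particle feels no noise, so its position can store information. We build a field that sweeps newly trapped particles into thin moving tubes. Each tube records when and where its particles were trapped, and it moves with the velocity that the adapted control would have given them. The tubes are so thin that active particles hardly notice them. If $d\ge2$, tubes with different velocities can pass each other. On the line they cannot.

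These fields have very large Lipschitz constants, so Gronwall estimates for the state are of no use. We prove instead a stability result, Proposition \ref{P:4.2}, that involves only the supremum norm of the feedback. It reduces (i) to a deterministic statement about ordinary differential equations, Lemma \ref{L:5.1}.

Several ingredients have precedents. The use of a control to write information into the state goes back to Witsenhausen \cite{Wi}. The separation of crossing trajectories in higher dimensions appears in Shnirelman \cite{Sh} and Brenier and Gangbo \cite{BG}. Mass is compressed before it is transported in Ruiz-Balet and Zuazua \cite{RZ}. Our stability proof adapts the resolvent perturbation method for martingale problems \cite{St}, and Lemma \ref{L:4.3}(ii) is a purification argument in the sense of \cite{DWW}. The compactness argument for $N$ agents follows the scheme of \cite{La}.

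We do not treat state-dependent or controlled volatility, or constrained controls, and we obtain no rates of convergence. Our boundedness assumptions exclude the linear quadratic model of \cite{FM}.

\medskip

The letter $C$ denotes a constant that may change from line to line, and $\nabla$ is the gradient in the space variable. The total variation norm of a measure is $\|\cdot\|_{\rm TV}$. We equip the space $\mathcal P(\R^d)$ of probability measures with the bounded Lipschitz metric
$$
\dist(\mu,\mu'):=\sup\Big\{\int\varphi\,d(\mu-\mu'):\ |\varphi|\le1,\ {\rm Lip}(\varphi)\le1\Big\}.
$$
A \emph{flow} is a continuous map from $[0,T]$ to $\mathcal P(\R^d)$.

\medskip

Section \ref{S:2} collects facts about sub-diffusions, and Section \ref{S:3} formulates the control problem. The stability result is proved in Section \ref{S:4}. Sections \ref{S:5} and \ref{S:6} treat $d\ge2$ and $d=1$, and Section \ref{S:7} treats $N$ agents. The example in Section \ref{S:8} proves (iv) and the necessity in (ii).

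\section{Preliminaries on sub-diffusions}\label{S:2}

Let $B$ be a standard Brownian motion in $\R^d$ and $S$ an independent subordinator with $S_0=0$ and
$$
\E e^{-\lambda S_s}=e^{-s\Phi(\lambda)},\qquad
\Phi(\lambda)=\kappa\lambda+\int_{(0,\infty)}(1-e^{-\lambda r})\,\nu(dr),\qquad\kappa\ge0 .
$$
We always assume that $\kappa>0$ or $\nu(0,\infty)=\infty$. Then $S$ is strictly increasing, $\Phi(\infty)=\infty$, and $L_t:=\inf\{s:S_s>t\}$ is continuous. Put $W_t:=B_{L_t}$ and $A_t:=t+L_t$, and fix $T>0$.

The tail $\bar\nu(r):=\nu(r,\infty)$ is integrable on $(0,T)$. We say that \emph{the traps are exponential} if
\begin{equation}\label{e:2.1}
\bar\nu(r)=\alpha e^{-\beta r}\quad\hbox{for some }\alpha\ge0\hbox{ and }\beta>0 .
\end{equation}
This includes the Brownian case $\nu=0$.

Since $\bP(L_T>s)\le\bP(S_s\le T)\le e^{\lambda T-s\Phi(\lambda)}$ for every $\lambda>0$, the variable $L_T$ has all exponential moments. Let $U(t):=\E L_t$, with $U(t)=0$ for $t\le0$. We also write $U$ for the associated measure. It has no atoms because $L$ is continuous. It charges every interval $(a,a')\subset(0,\infty)$, because with positive probability $S$ passes $a'$ before making a jump larger than $(a'-a)/2$.

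Let $\zeta$ be a uniform random variable independent of $(B,S)$, and let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration generated by $\zeta$ and $W$. The process $L$ is adapted, being the quadratic variation of each coordinate of $W$.

We call a time $t$ \emph{active} if $L_r<L_t$ for all $r<t$, and \emph{trapped} otherwise. The active times are the times $S_{s-}$, and the trapped times fill the traps $(S_{s-},S_s]$. The set of active times is predictable. For every Borel function $F\ge0$,
\begin{equation}\label{e:2.2}
\int_0^\infty F(t)\,dL_t=\int_0^\infty F(S_s)\,ds,\qquad
\int_0^\infty F(t)\,dt=\kappa\int_0^\infty F(S_s)\,ds+\sum_s\int_{S_{s-}}^{S_s}F(t)\,dt .
\end{equation}
See \cite[Lemmas 2.3 and 2.4]{ZC2} for these facts.

Let $\mathbb H$ be the augmented filtration generated by $\zeta$ and $(B_s,S_s)$, indexed by the operational time $s$. The compensation formula \cite{Be} states that
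\begin{equation}\label{e:2.3}
\E\sum_{s:\,S_s>S_{s-}}H_s(S_s-S_{s-})=\E\int_0^\infty\!\!\int H_s(r)\,\nu(dr)\,ds
\end{equation}
for every $H\ge0$ that is $\mathbb H$-predictable in $(s,\omega)$ and jointly measurable.

\section{Control problem for MF-SDEs}\label{S:3}

For $x_0\in\R^d$ and an $\R^d$-valued control $u$, consider
\begin{equation}\label{e:3.1}
dX_t=\big(b(t,X_t,\mu_t)+u_t\big)\,dt+\delta(t,X_t,\mu_t,u_t)\,dL_t+dW_t,\qquad X_0=x_0,
\end{equation}
where $\mu_t=\mu^u_t$ is the law of $X_t$. The cost is
\begin{equation}\label{e:3.2}
J(u):=\E\Big[\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+\int_0^Tg(t,X_t,\mu_t,u_t)\,dL_t+h(X_T,\mu_T)\Big].
\end{equation}
The following hypothesis is in force for the rest of the paper.

\begin{hypothesis}\label{H:3.1}\rm
The functions $b,\delta,f,g,h$ are deterministic and jointly continuous, and there is a constant $C_0$ such that:
\begin{enumerate}
\item[(i)] $|b|\le C_0$ and $|\delta|\le C_0(1+|u|)$, and $b,\delta$ are $C_0$-Lipschitz in $(x,\mu,u)$ for each $t$;
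\item[(ii)] $|f|+|g|\le C_0(1+|x|+|u|^2)$ and $|h|\le C_0(1+|x|)$.
\end{enumerate}
\end{hypothesis}

\begin{definition}\label{D:3.2}\rm
\begin{enumerate}
\item[(i)] The set $\mathcal U$ of \emph{admissible controls} consists of the $\mathbb F$-predictable processes $u$ with $\|u\|^2:=\E\int_0^T|u_t|^2dA_t<\infty$.
\item[(ii)] A \emph{field} is a bounded Borel map $v:[0,T]\times\R^d\to\R^d$ that is Lipschitz in $x$, uniformly in $t$. The associated \emph{position feedback} is $u_t=v(t,X_t)$.
\item[(iii)] The \emph{one-bit feedback} associated with a pair of fields $(c,v)$ is $u_t=c(t,X_t)$ at active times and $u_t=v(t,X_t)$ at trapped times.
\end{enumerate}
The infima of $J$ over these three classes are denoted by $V$, $\Vpos$ and $\Vbit$, respectively.
\end{definition}

A position feedback is a one-bit feedback with $c=v$, so $V\le\Vbit\le\Vpos$. The controls of \cite{ZC1,ZC2} are progressively measurable and do not use $\zeta$. Such a control agrees $dA_t\,d\bP$-a.e.\ with a predictable one, so the value over these controls lies between $V$ and $\Vbit$.

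\begin{lemma}\label{L:3.3}
Equation \eqref{e:3.1} has a unique solution for each $u\in\mathcal U$ and for each one-bit feedback. Moreover,
\begin{equation}\label{e:3.3}
\E\Big[\big((1+A_T)\sup_{t\le T}|X_t|\big)^{3/2}\Big]\le C(1+\|u\|)^{3/2}.
\end{equation}
If $\|u^n-u\|\to0$, then $\sup_t\dist(\mu^{u^n}_t,\mu^u_t)\to0$ and $J(u^n)\to J(u)$.
\end{lemma}

\pf Replace the law of $X_t$ in \eqref{e:3.1} by a given flow $\mu$. For each sample path we obtain an integral equation with Lipschitz coefficients with respect to $dA_t$. Picard iteration gives a unique solution, which is a measurable nonanticipating function of the inputs. For two inputs $(\mu,u)$ and $(\mu',u')$, Gronwall's inequality gives
$$
\sup_{s\le t}|X_s-X'_s|\le Ce^{CA_T}\int_0^t\big(\dist(\mu_s,\mu'_s)+|u_s-u'_s|\big)\,dA_s .
$$
For a fixed one-bit feedback the same bound holds without the last term, with $C$ depending on the feedback. Hence the distance between the laws of $X_t$ and $X'_t$ is at most
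$$
\int_0^t\dist(\mu_s,\mu'_s)\,\mathfrak m(ds)+C\|u-u'\|,\qquad \mathfrak m(ds):=C\,\E[e^{CA_T}dA_s],
$$
where again the last term is absent for a fixed feedback. The measure $\mathfrak m$ is finite and has no atoms. Picard iteration on flows therefore gives existence and uniqueness. If $\|u^n-u\|\to0$, Gronwall's inequality shows that the flows converge uniformly, and then the states converge uniformly in probability.

Next,
$$
\sup_t|X_t|\le|x_0|+\sup_t|W_t|+CA_T+CA_T^{1/2}\Big(\int_0^T|u_t|^2dA_t\Big)^{1/2},
$$
and H\"older's inequality yields \eqref{e:3.3}. The convergence of the costs follows from \eqref{e:3.3}, Hypothesis \ref{H:3.1}(ii) and Vitali's theorem. \qed

\begin{remark}\label{R:3.4}\rm
\begin{enumerate}
\item[(i)] The proof does not use adaptedness. It applies to measurable controls on any probability space carrying a copy of $(W,L)$. If $\delta$ and $g$ do not depend on $u$, then $dA_t$ may be replaced by $dt$ in the norm.
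\item[(ii)] We may take $a_t:=u_t+b(t,X_t,\mu_t)$ as the control and replace the last argument of $\delta,f,g$ by $a-b(t,x,\mu)$. This preserves Hypothesis \ref{H:3.1} and convexity in the control. It also preserves the three classes in Definition \ref{D:3.2}, because $(t,x)\mapsto b(t,x,\mu_t)$ is a field for every flow $\mu$. \emph{Hence the proofs in Sections \ref{S:4}--\ref{S:6} assume that $b=0$.}
\end{enumerate}
\end{remark}

A \emph{step control} has the form $u_t=a_k(\zeta,W_{\cdot\wedge t_k})$ for $t\in(t_k,t_{k+1}]$, where $\{t_k\}$ is a finite partition of $[0,T]$ and each $a_k$ is a Borel function with finitely many values. Step controls are dense in $\mathcal U$. Indeed, the sets $(s,t]\times D$ with $s>0$ and $D\in\mathcal F_{s-}$ generate the predictable $\sigma$-field on $(0,T]\times\Omega$, and each such $D$ agrees a.s.\ with a set in $\sigma(\zeta,W_{\cdot\wedge s})$.

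\section{Stability of the active occupation measure}\label{S:4}

Throughout this section $b=0$, and all controls are bounded by a fixed $K\ge1$. Fix a flow $\mu$ and write $\delta(t,x,a):=\delta(t,x,\mu_t,a)$. Let $u$ be a step control or a one-bit feedback, and let $X$ solve the \emph{frozen equation}
\begin{equation}\label{e:4.1}
dX_t=u_t\,dt+\delta(t,X_t,u_t)\,dL_t+dW_t,\qquad X_0=x_0 .
\end{equation}
Its \emph{active occupation measure} is
$$
\rho(D):=\E\int_0^T\1_D(t,X_t)\,dL_t,\qquad D\subset[0,T]\times\R^d .
$$
The time marginal of $\rho$ is $U$.

For a field $v$, let $\gamma_v^{t,x}$ be the solution of $\dot\gamma(r)=v(r,\gamma(r))$ with $\gamma(t)=x$. We now define the \emph{plan} $q_t:[t,T]\to\R^d$, which is the control to be used if a trap begins at time $t$.

For a step control, set $q_t(r):=a_k(\zeta,W_{\cdot\wedge t\wedge t_k})$ for $r\in(t_k,t_{k+1}]$. This formula defines $q_t$ on all of $(0,T]$, and we put $q_t(0)=u_0=0$. Then $q_t$ takes its values in a finite set $\mathcal Q$ of step functions bounded by $K$. For a one-bit feedback $(c,v)$, set $q_t:=q^{t,X_t}$, where
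$$
q^{t,x}(t):=c(t,x),\qquad q^{t,x}(r):=v(r,\gamma_v^{t,x}(r))\quad\hbox{for }r>t .
$$
In both cases, since $W$ and $L$ are constant on traps,
\begin{equation}\label{e:4.2}
u_r=q_t(r)\quad\hbox{and}\quad X_r=X_t+\int_t^rq_t\qquad\hbox{if }t=S_{s-}\le r\le S_s\wedge T .
\end{equation}

Let $H(t,x,q)$ be a bounded measurable function of time, position and plan. For a one-bit feedback, put $H^u(t,x):=H(t,x,q^{t,x})$. This function is determined by the two fields alone. For a step control, put
$$
H^u(t,x):=\sum_{p\in\mathcal Q}\theta_p(t,x)H(t,x,p),
$$
where $\theta_p$ is the density with respect to $\rho$ of the measure $D\mapsto\E\int_0^T\1_D(t,X_t)\1_{\{q_t=p\}}dL_t$. In both cases
\begin{equation}\label{e:4.3}
\E\int_0^TH(t,X_t,q_t)\,dL_t=\int H^u\,d\rho .
\end{equation}
We will use two families of functions $H$:
\begin{align*}
\mathcal B_\Psi(t,x,q)&:=\big(\kappa q(t)+\delta(t,x,q(t))\big)\cdot\nabla\Psi(t,x)\\
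&\qquad+\int_{(0,T-t)}\Big[\Psi\Big(t+r,x+\int_t^{t+r}q\Big)-\Psi(t+r,x)\Big]\nu(dr),\\
\mathcal C_{F,G}(t,x,q)&:=(\kappa F+G)(t,x,q(t))+\int_t^TF\Big(r,x+\int_t^rq,\ q(r)\Big)\bar\nu(r-t)\,dr .
\end{align*}
Here $F$ and $G$ are functions on $\mathbb D:=[0,T]\times\R^d\times\{|a|\le K\}$. In each formula we call the first summand the \emph{active term} and the second the \emph{trap term}. Since $\int_{(0,T)}r\,\nu(dr)<\infty$, there is a constant $C_1=C_1(K,C_0,T,\kappa,\nu)\ge1$ such that
\begin{equation}\label{e:4.4}
|\mathcal B_\Psi(t,x,q)|\le C_1\sup_{r\ge t,\ y\in\R^d}|\nabla\Psi(r,y)|\qquad\hbox{whenever }|q|\le K .
\end{equation}

For $\varphi\in\mathcal D:=C_c^\infty((-\infty,T)\times\R^d)$ and $t\ge0$, let
$$
\mathcal R\varphi(t,x):=\int_0^\infty\E\varphi(t+S_s,x+B_s)\,ds .
$$
If $|\psi|\le1$, the gradient of $x\mapsto\E\psi(x+B_s)$ is bounded by $Cs^{-1/2}$ and has $\frac12$-H\"older constant at most $Cs^{-3/4}$. Suppose that $|\varphi(t,x)|\le e^{-\lambda t}$, and let $\Psi=\mathcal R\varphi$. Conditioning on $S_s$ and integrating in $s$, we get
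$$
|\Psi|\le\frac1{\Phi(\lambda)},\qquad
|\nabla\Psi(t,x)|\le\frac{Ce^{-\lambda t}}{\Phi(\lambda)^{1/2}},\qquad
|\nabla\Psi(t,x)-\nabla\Psi(t,y)|\le\frac{C|x-y|^{1/2}}{\Phi(\lambda)^{1/4}} .
$$
Let $\mathcal T$ be the class of continuous functions $\Psi$ that are $C^1$ in $x$ and satisfy $|\Psi|\le1$, $|\nabla\Psi|\le1$ and $|\nabla\Psi(t,x)-\nabla\Psi(t,y)|\le|x-y|^{1/2}$. As $\Phi(\infty)=\infty$, we can fix $\lambda$ so large that for $\varphi\in\mathcal D$ and $|q|\le K$,
\begin{equation}\label{e:4.5}
|\varphi|\le e^{-\lambda t}\quad\Longrightarrow\quad
\mathcal R\varphi\in\mathcal T\quad\hbox{and}\quad|\mathcal B_{\mathcal R\varphi}(t,x,q)|\le\tfrac12e^{-\lambda t}.
\end{equation}

\begin{lemma}\label{L:4.1}
Let $u$ be a step control or a one-bit feedback, and let $X$ solve \eqref{e:4.1}.
\begin{enumerate}
\item[\rm (i)] For bounded Borel functions $F$ and $G$,
$$
\E\Big[\int_0^TF(t,X_t,u_t)\,dt+\int_0^TG(t,X_t,u_t)\,dL_t\Big]=\int\mathcal C^u_{F,G}\,d\rho .
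$$
\item[\rm (ii)] For $\varphi\in\mathcal D$ and $\Psi=\mathcal R\varphi$,
$$
\int\varphi\,d\rho=\Psi(0,x_0)+\int\mathcal B^u_\Psi\,d\rho .
$$
\item[\rm (iii)] The measure $\rho$ is absolutely continuous with respect to $U(dt)\,dx$.
\end{enumerate}
\end{lemma}

\pf Set $u=0$ and $\delta=0$ after time $T$, and let $Y_s:=X_{S_s}$. This process is $\mathbb H$-adapted, and $Y_{s-}=X_{S_{s-}}$. The stopped path $W_{\cdot\wedge S_{s-}}=B_{L_\cdot\wedge s}$ is continuous and $\mathbb H$-adapted in $s$. Hence $s\mapsto q_{S_{s-}}$ is $\mathbb H$-predictable. Note also that $S_{s-}=S_s$ for a.e.\ $s$.

(i) Split the $dt$-integral by \eqref{e:2.2}. Its first part, together with the $dL_t$-integral, gives the active term. To the sum over traps apply \eqref{e:4.2} and \eqref{e:2.3}. The lengths for which a trap starting at $t$ lasts beyond $r$ have $\nu$-measure $\bar\nu(r-t)$, so we obtain the trap term. Now use \eqref{e:4.3}.

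(ii) The function $\Psi$ is smooth with bounded derivatives and vanishes for $t\ge T$. It satisfies $\mathcal A\Psi=-\varphi$, where
$$
\mathcal A\Psi=\kappa\partial_t\Psi+\tfrac12\Delta\Psi+\int\big(\Psi(t+r,x)-\Psi(t,x)\big)\nu(dr)
$$
is the generator of $(S,B)$. By \eqref{e:2.2},
$$
Y_s=x_0+B_s+\int_0^s\big(\kappa u_{S_r}+\delta(S_r,Y_r,u_{S_r})\big)\,dr+\sum_{r\le s}\int_{S_{r-}}^{S_r}u_t\,dt .
$$
Apply It\^o's formula to $\Psi(S_s,Y_s)$ up to the integrable stopping time $L_T$, at which this process vanishes. Using \eqref{e:4.2} and \eqref{e:2.3} for the jumps, we find
$$
0=\Psi(0,x_0)+\E\int_0^{L_T}\big(\mathcal A\Psi(S_s,Y_s)+\mathcal B_\Psi(S_s,Y_s,q_{S_s})\big)\,ds .
$$
By \eqref{e:2.2} and \eqref{e:4.3}, this is (ii).

(iii) Let $|\varphi|\le e^{-\lambda t}$ and $z\in\R^d$. Apply (ii) to $\varphi(t,x+z)-\varphi(t,x)$. Since $\mathcal R$ commutes with translations, \eqref{e:4.4} and \eqref{e:4.5} give
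$$
\Big|\int\big(\varphi(t,x+z)-\varphi(t,x)\big)\,d\rho\Big|\le|z|+C_1|z|^{1/2}.
$$
As $\rho$ does not charge $\{t=T\}$, the spatial translates of $\rho$ converge to $\rho$ in total variation as $z\to0$. So do its spatial mollifications, and these are absolutely continuous with respect to $U(dt)\,dx$. \qed

In the next result, both conditions are tested against the occupation measure of the target control $u$. Nothing needs to be known about the laws generated by the approximating feedbacks.

\begin{prop}\label{P:4.2}
Let $u$ be a step control or a one-bit feedback, take $\mu=\mu^u$, and let $\rho$ be the active occupation measure of $u$. Let $u^n$ be one-bit feedbacks. Assume that all these controls are bounded by $K$, and that
\begin{enumerate}
\item[\rm (a)] $\displaystyle\sup_{\Psi\in\mathcal T}\Big|\int\big(\mathcal B^{u^n}_\Psi-\mathcal B^u_\Psi\big)\,d\rho\Big|\to0$;
\item[\rm (b)] $\displaystyle\limsup_n\int\mathcal C^{u^n}_{F,G}\,d\rho\le\int\mathcal C^u_{F,G}\,d\rho$ for all $F,G\in C_c(\mathbb D)$.
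\end{enumerate}
Then $\sup_t\dist(\mu^{u^n}_t,\mu_t)\to0$ and $J(u^n)\to J(u)$. If $f$ is convex in the control and {\rm (b)} is assumed only for $F$ convex in its last variable, then the flows still converge and $\limsup_nJ(u^n)\le J(u)$.
\end{prop}

\pf The proof has four steps. Let $\tilde X^n$ solve the frozen equation \eqref{e:4.1} with feedback $u^n$. Denote its control, flow and active occupation measure by $\tilde u^n$, $\tilde\mu^n$ and $\rho_n$. Let $X^n$ solve \eqref{e:3.1} with the same feedback, and write $\mu^n:=\mu^{u^n}$.

(i) Let $\varphi\in\mathcal D$ with $|\varphi|\le e^{-\lambda t}$, and let $\Psi=\mathcal R\varphi$. By Lemma \ref{L:4.1}(ii),
$$
\int\varphi\,d(\rho_n-\rho)=\int\mathcal B_\Psi^{u^n}\,d(\rho_n-\rho)+\int\big(\mathcal B^{u^n}_\Psi-\mathcal B^u_\Psi\big)\,d\rho .
$$
Taking the supremum over $\varphi$ and using \eqref{e:4.5} and (a), we obtain
$$
\int e^{-\lambda t}\,d|\rho_n-\rho|\le\frac12\int e^{-\lambda t}\,d|\rho_n-\rho|+o(1).
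$$
Thus $\|\rho_n-\rho\|_{\rm TV}\to0$.

(ii) The functions $\mathcal C^{u^n}_{F,G}$ are bounded uniformly in $n$. By Step (i) and Lemma \ref{L:4.1}(i), every pair $F,G$ for which (b) holds satisfies
\begin{equation}\label{e:4.6}
\begin{split}
&\limsup_n\E\Big[\int_0^TF(t,\tilde X^n_t,\tilde u^n_t)\,dt+\int_0^TG(t,\tilde X^n_t,\tilde u^n_t)\,dL_t\Big]\\
&\qquad\le\E\Big[\int_0^TF(t,X_t,u_t)\,dt+\int_0^TG(t,X_t,u_t)\,dL_t\Big].
\end{split}
\end{equation}
Taking $G=0$ and $\pm F$ independent of the control shows that $\tilde\mu^n_t(dx)dt\to\mu_t(dx)dt$ vaguely. Also
\begin{equation}\label{e:4.7}
|\tilde X^n_t-\tilde X^n_s|+|X^n_t-X^n_s|\le C|A_t-A_s|+2|W_t-W_s|,
\end{equation}
with $C$ independent of $n$. So the flows $\tilde\mu^n$ are uniformly tight and equicontinuous. It follows that $\eps_n:=\sup_t\dist(\tilde\mu^n_t,\mu_t)\to0$.

(iii) The process $X^n$ solves the frozen equation with $W$ replaced by $W+\int_0^\cdot e_s\,dL_s$, for an adapted process $e$ with $|e_s|\le C\dist(\mu^n_s,\mu_s)$. Condition on $L$ and apply Girsanov's theorem to $B$ on $[0,L_t]$. This gives a probability measure $\bP'$ under which $(L,X^n_{\cdot\wedge t})$ has the $\bP$-law of $(L,\tilde X^n_{\cdot\wedge t})$. The relative entropy of $\bP$ with respect to $\bP'$ is $\frac12\E\int_0^t|e_s|^2dL_s$. By Pinsker's inequality,
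\begin{equation}\label{e:4.8}
\big\|{\rm Law}(L,X^n_{\cdot\wedge t})-{\rm Law}(L,\tilde X^n_{\cdot\wedge t})\big\|_{\rm TV}^2\le C\int_0^t\dist(\mu^n_s,\mu_s)^2\,U(ds).
\end{equation}
Therefore $\dist(\mu^n_t,\mu_t)^2\le2\eps_n^2+C\int_0^t\dist(\mu^n_s,\mu_s)^2U(ds)$, with $C$ independent of $n$. Since $U$ has no atoms, Gronwall's inequality gives $\sup_t\dist(\mu^n_t,\mu_t)\to0$. Hence the left side of \eqref{e:4.8} also tends to $0$.

(iv) By \eqref{e:4.7}, the random costs of $X^n$ and $\tilde X^n$ are dominated by one square integrable variable. By Step (iii) and the continuity of $f,g,h$, the cost $J(u^n)$ differs by $o(1)$ from the expected cost of $(\tilde X^n,\tilde u^n)$ computed with the flow $\mu$. The terminal part of the latter converges by Step (ii).

For the running part, apply \eqref{e:4.6} to $F=\chi(x)f(t,x,\mu_t,a)$ and $G=\chi(x)g(t,x,\mu_t,a)$, where $\chi\in C_c(\R^d)$ takes values in $[0,1]$ and equals $1$ on a large ball. By \eqref{e:4.7}, the error caused by $\chi$ tends to $0$ with the growth of the ball, uniformly in $n$. This gives $\limsup_nJ(u^n)\le J(u)$ in both cases. If (b) holds for all $F$, we may also change the signs of $F$ and $G$, and so $J(u^n)\to J(u)$. \qed

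We need two tools for checking (a) and (b). A \emph{plan map} is a jointly Borel family of functions $q^{t,x}:[t,T]\to\R^d$ bounded by $K$. We write $H^q(t,x):=H(t,x,q^{t,x})$. Every one-bit feedback defines a plan map, and so does every Borel map $\pi:[0,T]\times\R^d\to\mathcal Q$. For two plan maps, set
$$
\mathfrak D(q,\hat q):=\int\Big(\1_{\{q^{t,x}(t)\ne\hat q^{t,x}(t)\}}+\int_t^T|q^{t,x}(r)-\hat q^{t,x}(r)|\,dr\Big)\rho(dt,dx).
$$

\begin{lemma}\label{L:4.3}
Let $H$ stand for $\mathcal B_\Psi$ with $\Psi\in\mathcal T$, for $\mathcal C_{F,G}$ with $F,G\in C_c(\mathbb D)$, or for the active term of either. The following limits hold for each pair $F,G$, and uniformly in $\Psi\in\mathcal T$.
\begin{enumerate}
\item[\rm (i)] If $\mathfrak D(q_n,\hat q_n)\to0$, then $\int|H^{q_n}-H^{\hat q_n}|\,d\rho\to0$.
\item[\rm (ii)] If $u$ is a step control, there are Borel maps $\pi_n:[0,T]\times\R^d\to\mathcal Q$, not depending on $H$, such that $\int(H^{\pi_n}-H^u)\,d\rho\to0$.
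\end{enumerate}
\end{lemma}

\pf (i) Consider two plans with $q(t)=\hat q(t)$ and $\int_t^T|q-\hat q|\le\eta$. Their active terms agree. The trap terms of $\mathcal B_\Psi$ differ by at most $\int_{(0,T)}\min(2Kr,\eta)\,\nu(dr)$, which tends to $0$ with $\eta$. The difference between the trap terms of $\mathcal C_{F,G}$ also tends to $0$ uniformly. Indeed, the positions differ by at most $\eta$, and $|q-\hat q|\le\sqrt\eta$ outside a set of Lebesgue measure $\sqrt\eta$, while $F$ is uniformly continuous and $\bar\nu$ is integrable. Since $H$ is bounded, (i) follows from Markov's inequality.

(ii) Write $\rho=\rho_t(x)\,dx\,U(dt)$ by Lemma \ref{L:4.1}(iii), and divide $\R^d$ into cubes of side $1/n$. For each $t$, cut each cube $Q$ into consecutive slabs $Q_p(t)$, $p\in\mathcal Q$, orthogonal to the first axis, so that
$$
\int_{Q_p(t)}\rho_t(x)\,dx=\int_Q\theta_p(t,x)\rho_t(x)\,dx .
$$
The cutting points are quantiles and can be chosen Borel in $t$. Put $\pi_n(t,x):=p$ on $Q_p(t)$.

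If $H$ were constant in $x$ on each cube, then $\int(H^{\pi_n}-H^u)d\rho$ would vanish. In general this integral is at most $2U(T)$ times the largest oscillation of $H(t,\cdot,p)$ on a cube. For $\mathcal B_\Psi$ and its active term, the oscillation is at most $Cn^{-1/2}$. For $\mathcal C_{F,G}$ and its active term, it tends to $0$ by uniform continuity. \qed

\section{Position feedback in dimension two and higher}\label{S:5}

The next lemma is deterministic. It says that a single field can give almost all starting points $(t,x)$ their own prescribed future velocities, apart from a short delay and a set of small measure.

\begin{lemma}\label{L:5.1}
Let $d\ge2$ and $K\ge1$. Let $\rho\ll U(dt)\,dx$ be a finite measure on $[0,T]\times\R^d$. Let $\mathcal Q$ be a finite set of Borel functions $p:[0,T]\to\R^d$ bounded by $K$, and let $\pi:[0,T]\times\R^d\to\mathcal Q$ be Borel. For every $\eps>0$ there is a field $w$ with $|w|\le K$ such that, for all $(t,x)$ outside a set of $\rho$-measure at most $\eps$,
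\begin{equation}\label{e:5.1}
w\big(r,\gamma_w^{t,x}(r)\big)=\pi(t,x)(r)\qquad\hbox{for $r=t$ and for all }r\in[t+\eps,T].
\end{equation}
\end{lemma}

\pf Choose compact sets $D_p\subset\{\pi=p\}$ whose union $D$ satisfies $\rho(D^c)\le\eps/2$. Choose Lipschitz functions $\chi_p$ with values in $[0,1]$ and disjoint supports, such that $\chi_p=1$ on $D_p$. The field
\begin{equation}\label{e:5.2}
c(t,x):=\sum_p\chi_p(t,x)\,p(t)
\end{equation}
is bounded by $K$ and equals $\pi(t,x)(t)$ on $D$. Take $\tau=T/M\le\eps$ so small that the mutual distances of the sets $D_p$ exceed $(2K+2)\tau$. Put $t_k:=k\tau$ and $\eps':=\eps/(6M)$.

For $k=M,M-1,\dots,0$ we construct a field on $[t_k,T]\times\R^d$, bounded by $K$, for which \eqref{e:5.1} holds on $D\cap\{t\ge t_k\}$ outside a set of measure $3(M-k)\eps'$. The case $k=0$ proves the lemma. For $k=M$ take $w=c$. Suppose now that $w$ has been constructed on $[t_{k+1},T]$.

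\smallskip
(i) \emph{Sorting.} As $U$ has no atoms, there is $s\in(t_k,t_{k+1})$ with $\rho([s,t_{k+1}]\times\R^d)\le\eps'$. Set $w:=c$ on $[t_k,s)$. Let $m_p$ be the image under $(t,x)\mapsto\gamma_c^{t,x}(s)$ of the restriction of $\rho$ to $D_p\cap\{t_k\le t<s\}$.

These measures are absolutely continuous, because the flow maps of $c$ are bi-Lipschitz. Their supports are more than $\tau$ apart, because $|c|\le K$. By slightly shrinking the cubes of a fine grid, we find finitely many disjoint closed cubes $Q_j$, of diameter at most $t_{k+1}-s$, that carry all but $\eps'$ of the mass of $\sum_pm_p$. After discarding cubes of zero mass, each $Q_j$ meets the support of exactly one $m_p$. Call its index $p_j$.

\smallskip
(ii) \emph{Disjoint curves.} We choose points $z_j\in Q_j$ one after another so that the curves
$$
\ell_j(r):=z_j+\int_{t_{k+1}}^rp_j,\qquad r\in[t_{k+1},T],
$$
satisfy $\ell_i(r)\ne\ell_j(r)$ for all $r$ and all $i\ne j$. For this, $z_j$ only has to avoid the ranges of the Lipschitz curves $r\mapsto\ell_i(r)-\int_{t_{k+1}}^rp_j$ with $i<j$. These ranges are Lebesgue null because $d\ge2$.

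\smallskip
(iii) \emph{Tubes.} Fix $t\ge t_{k+1}$. The points $x$ for which $\gamma_w^{t,x}(r)=\ell_j(r)$ at some time $r\in[t,T]$ form the range of the curve $r\mapsto\gamma_w^{r,\ell_j(r)}(t)$. This curve is Lipschitz, so its range is again Lebesgue null. Hence for small $\eta>0$, the set
$$
\big\{(t,x):\ t\ge t_{k+1},\ |\gamma_w^{t,x}(r)-\ell_j(r)|\le2\eta\hbox{ for some $j$ and some }r\in[t,T]\big\}
$$
has $\rho$-measure at most $\eps'$. We also take $\eta$ so small that the tubes $\{(r,y):|y-\ell_j(r)|\le2\eta\}$ are disjoint.

Let $\psi:\R^d\to[0,1]$ be Lipschitz, with $\psi(y)=1$ for $|y|\le\eta$ and $\psi(y)=0$ for $|y|\ge2\eta$. On $[t_{k+1},T]$ replace $w$ by
$$
w(r,y)+\sum_j\psi\big(y-\ell_j(r)\big)\big(p_j(r)-w(r,y)\big).
$$
The new field is still bounded by $K$. Trajectories that start outside the exceptional set above, at times $t\ge t_{k+1}$, keep their paths and velocities. A trajectory that is within $\eta$ of $z_j$ at time $t_{k+1}$ now runs parallel to $\ell_j$, with velocity $p_j$, until time $T$.

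\smallskip
(iv) \emph{Capture.} Choose Lipschitz functions $\xi_j:\R^d\to[0,1]$ with disjoint supports and $\xi_j=1$ on $Q_j$. For $r\in[s,t_{k+1})$ set
$$
w(r,y):=\sum_j\xi_j(y)\,\frac{z_j-y}{\max(|z_j-y|,\eta)} .
$$
This is bounded by $1\le K$. A point of $Q_j$ moves straight towards $z_j$, at unit speed until its distance is $\eta$, and stays in $Q_j$ by convexity. By time $t_{k+1}$ it is within $\eta$ of $z_j$.

\smallskip
Consequently, \eqref{e:5.1} holds for $\rho$-a.e.\ $(t,x)\in D$ such that $t_k\le t<s$ and $\gamma_c^{t,x}(s)\in\bigcup_jQ_j$. We have lost mass at most $2\eps'$ in Step (i) and at most $\eps'$ in Step (iii). This completes the induction. \qed

\begin{theorem}\label{T:5.2}
Suppose that $d\ge2$ and Hypothesis \ref{H:3.1} holds. For every $u\in\mathcal U$ there are position feedbacks $v_n$ such that
$$
\sup_{t\le T}\dist(\mu^{v_n}_t,\mu^u_t)\to0\qquad\hbox{and}\qquad J(v_n)\to J(u).
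$$
In particular, $\Vpos=V$.
\end{theorem}

\pf By Remark \ref{R:3.4}(ii), Lemma \ref{L:3.3} and a diagonal argument, we may assume that $b=0$ and that $u$ is a step control, bounded by some $K\ge1$. Let $\rho$ be its active occupation measure and let $\pi_n$ be given by Lemma \ref{L:4.3}(ii). By Lemma \ref{L:4.1}(iii), we can apply Lemma \ref{L:5.1} to $\pi_n$ with $\eps=1/n$. This gives fields $v_n$ bounded by $K$ whose plan maps satisfy
$$
\mathfrak D(v_n,\pi_n)\le\big(1+2KT+2KU(T)\big)/n .
$$
By Lemma \ref{L:4.3}, conditions (a) and (b) of Proposition \ref{P:4.2} hold, and the theorem follows. \qed

\section{Position feedback in dimension one}\label{S:6}

On the line, trajectories of a field cannot cross. A field can still give different velocities to active and trapped particles.

\begin{theorem}\label{T:6.1}
Suppose that $d=1$ and Hypothesis \ref{H:3.1} holds. Then $\Vpos=\Vbit$.
\end{theorem}

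\pf Let $u=(c,v)$ be a one-bit feedback bounded by $K$, with active occupation measure $\rho$. The maps $\Gamma_t(x):=\gamma_v^{0,x}(t)$ are increasing bi-Lipschitz bijections of $\R$, uniformly in $t$. Given $\eps\in(0,1/2)$, let $\chi:\R\to[0,1]$ be Lipschitz and $1$-periodic, with $\chi(0)=0$ and $\chi=1$ on $[\eps,1-\eps]$. The fields
$$
w_n(t,x):=v(t,x)+\chi\big(n\Gamma_t^{-1}(x)\big)\big(c(t,x)-v(t,x)\big)
$$
are bounded by $K$. By Lemma \ref{L:4.1}(iii), the image of $\rho$ under $(t,x)\mapsto\Gamma_t^{-1}(x)$ is absolutely continuous. Hence, by periodic averaging,
\begin{equation}\label{e:6.1}
\limsup_n\rho(w_n\ne c)\le2\eps U(T).
\end{equation}

Fix $(t,x)$ and write $\gamma_n:=\gamma_{w_n}^{t,x}$ and $\gamma:=\gamma_v^{t,x}$. The curves $r\mapsto\Gamma_r(j/n)$, $j\in\mathbb Z$, are trajectories of both $v$ and $w_n$. Neither $\gamma_n$ nor $\gamma$ can cross them, so $|\gamma_n-\gamma|\le C/n$. With $e(r):=(c-v)(r,\gamma(r))$, it follows that
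$$
\dot\gamma_n(r)-\dot\gamma(r)=\chi_n(r)e(r)+O(1/n)\qquad\hbox{for some }\chi_n(r)\in[0,1].
$$
The left side is bounded and its primitive tends to $0$ uniformly. So it tends to $0$ weakly in $L^2(t,T)$. Testing against the sign of $e$ gives $\int_t^T\chi_n|e|\to0$, and hence $\int_t^T|\dot\gamma_n-\dot\gamma|\to0$.

By \eqref{e:6.1} and dominated convergence, $\limsup_n\mathfrak D(w_n,u)\le2\eps U(T)$. Letting $\eps\to0$, we obtain a sequence of fields bounded by $K$ whose $\mathfrak D$-distance from $u$ tends to $0$. By Lemma \ref{L:4.3}(i) and Proposition \ref{P:4.2}, their costs converge to $J(u)$. \qed

When the traps are exponential, this one bit is enough.

\begin{theorem}\label{T:6.2}
Suppose that $d=1$, Hypothesis \ref{H:3.1} and \eqref{e:2.1} hold, and $f$ is convex in $u$. Then $\Vpos=V$.
\end{theorem}

\pf By Theorem \ref{T:6.1} and Lemma \ref{L:3.3}, it suffices to show that $\Vbit\le J(u)$ for every step control $u$. We construct one-bit feedbacks $u^n=(c_n,v_n)$ to which the convex case of Proposition \ref{P:4.2} applies.

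Let $\pi_n$ be as in Lemma \ref{L:4.3}(ii). The construction \eqref{e:5.2} works in every dimension. It gives a field $c_n$, bounded by $K$, that equals $\pi_n(t,x)(t)$ outside a set of $\rho$-measure $1/n$. By Lemma \ref{L:4.3}(ii), the integrals of the active terms in (a) and (b) converge as required, whatever $v_n$ may be.

It remains to choose $v_n$ and treat the trap terms. For each of the finitely many values $a$ taken by the elements of $\mathcal Q$, define a measure on $\R$ by
$$
m^a_t(D):=\sum_{p:\,p(t)=a}\int_{\{s<t\}}\alpha e^{-\beta(t-s)}\,\1_D\Big(x+\int_s^tp\Big)\,\theta_p(s,x)\,\rho(ds,dx).
$$
It describes the trapped particles that have velocity $a$ at time $t$. The sum $m_t:=\sum_am^a_t$ satisfies, in the sense of distributions,
\begin{equation}\label{e:6.2}
\partial_tm+\partial_y\sum_aa\,m^a=\alpha\rho-\beta m,\qquad m_0=0 .
\end{equation}
Let $k_n(y):=\frac n2e^{-n|y|}$ and
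$$
v_n(t,y):=\frac{\sum_aa\,(m^a_t*k_n)(y)}{(m_t*k_n)(y)},
$$
with $v_n(t,\cdot):=0$ if $m_t=0$. Then $|v_n|\le K$ and $|\partial_yv_n|\le2Kn$, so $v_n$ is a field. For a finite measure $\varrho$ on $[0,T]\times\R$, put
$$
M^n_t[\varrho](D):=\int_{\{s<t\}}\alpha e^{-\beta(t-s)}\,\1_D\big(\gamma_{v_n}^{s,x}(t)\big)\,\varrho(ds,dx).
$$
Convolving \eqref{e:6.2} in $y$ shows that $m*k_n$ solves
$$
\partial_t\hat m+\partial_y(v_n\hat m)=\alpha\,\rho*k_n-\beta\hat m,\qquad\hat m_0=0 .
$$
So does $M^n[\rho*k_n]$. Finite measure solutions of a continuity equation with bounded Lipschitz velocity are unique \cite[Section 8.1]{AGS}, and hence the two coincide. By Lemma \ref{L:4.1}(iii), the measures $\hat m^n_t:=M^n_t[\rho]$ therefore satisfy
\begin{equation}\label{e:6.3}
\|\hat m^n_t-m_t*k_n\|_{\rm TV}\le\alpha\|\rho-\rho*k_n\|_{\rm TV}\to0 .
\end{equation}

Since $\nu(dr)=\beta\bar\nu(r)dr$, the contribution of the trap terms to $\int(\mathcal B^{u^n}_\Psi-\mathcal B^u_\Psi)d\rho$ is
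$$
\beta\int_0^T\!\!\int\Psi(t,y)\,(\hat m^n_t-m_t)(dy)\,dt .
$$
It tends to $0$ uniformly in $\Psi\in\mathcal T$, by \eqref{e:6.3} and the bounds $|\Psi|\le1$ and $|\nabla\Psi|\le1$. This proves (a).

Finally, let $F\in C_c(\mathbb D)$ be convex in its last variable. By \eqref{e:6.3} and Jensen's inequality, the integral of the trap term of $\mathcal C^{u^n}_{F,G}$ satisfies
$$
\int_0^T\!\!\int F(t,y,v_n(t,y))\,\hat m^n_t(dy)\,dt\le\sum_a\int_0^T\!\!\int F(t,y,a)\,(m^a_t*k_n)(y)\,dy\,dt+o(1).
$$
The right side converges to the integral of the trap term of $\mathcal C^u_{F,G}$. This proves (b) for convex $F$. \qed

\section{Control of a large number of agents}\label{S:7}

\begin{hypothesis}\label{H:7.1}\rm
The functions $\delta$ and $g$ do not depend on $u$. The function $f$ is convex in $u$, and $f\ge c_0|u|^2-C_0(1+|x|)$ for some $c_0>0$.
\end{hypothesis}

Let $(W^i,L^i)$, $1\le i\le N$, be independent copies of $(W,L)$, and consider
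\begin{equation}\label{e:7.1}
dX^i_t=\big(b(t,X^i_t,\mu^N_t)+u^i_t\big)\,dt+\delta(t,X^i_t,\mu^N_t)\,dL^i_t+dW^i_t,\qquad X^i_0=x_0,
\end{equation}
where $\mu^N_t$ is the empirical measure of $X^1_t,\dots,X^N_t$. The controls belong to $L^2(dt\,d\bP)$ and are predictable for the augmented filtration generated by \emph{all} of $W^1,\dots,W^N$. The system has Lipschitz coefficients and is uniquely solvable path by path.

Let $J_N(u^1,\dots,u^N)$ be the average over $i$ of the cost \eqref{e:3.2}, computed with $(X^i,\mu^N,u^i,L^i)$, and let $V_N$ be its infimum. For a field $v$, write $J_N(v)$ for the cost of the controls $u^i_t=v(t,X^i_t)$. To apply these controls, the planner does not need to observe any agent.

\begin{theorem}\label{T:7.2}
Suppose that Hypotheses \ref{H:3.1} and \ref{H:7.1} hold, and that either $d\ge2$ or the traps are exponential. Then $V_N\to V$. Moreover, for every $\eps>0$ there are a field $v$ and an integer $N_0$ such that
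$$
J_N(v)\le V_N+\eps\qquad\hbox{for all }N\ge N_0 .
$$
\end{theorem}

\pf By Theorems \ref{T:5.2} and \ref{T:6.2}, we have $\Vpos=V$. So it suffices to prove that $\liminf_NV_N\ge V$ and that $J_N(v)\to J(v)$ for every field $v$. We proceed in four steps.

(i) \emph{Compactness.} Let $\mathcal E_N:=\frac1N\sum_i\E\int_0^T|u^i_t|^2dt$. Estimate \eqref{e:3.3} holds for each agent, with the $L^2(dt\,d\bP)$ norm. Thus $J_N\ge c_0\mathcal E_N-C(1+\mathcal E_N)^{1/2}$ and $J_N(0)\le C$. In particular, $\mathcal E_N$ is bounded along any sequence of $1/N$-optimal controls.

Take any sequence of controls with $\mathcal E_N$ bounded, and put $Z^i:=\int_0^\cdot u^i_t\,dt$. Let $\Pi_N$ be the empirical measure of the paths $(W^i,L^i,Z^i,X^i)$ on the space of continuous paths with nondecreasing second component. We denote the coordinates on this space by $(W,L,Z,X)$ and put $\omega:=(W,L)$. The measures $\E\Pi_N$ are tight, because $b$ and $\delta$ are bounded and $\mathcal E_N$ controls the $\frac12$-H\"older norm of $Z$. Hence, along a subsequence, $\Pi_N$ converges in law to a random probability measure $\Pi$. Let $\mu^\Pi_t$ be the law of $X_t$ under $\Pi$.

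By the law of large numbers, the $\omega$-marginal of $\Pi$ is a.s.\ the law of the original pair $(W,L)$. Weak convergence on path space implies uniform convergence of the flows of marginals, and the integrals of $b$ and $\delta$ in \eqref{e:7.1} are continuous functions of the path and the flow. Therefore, almost surely, $\Pi$ is carried by the paths satisfying
\begin{equation}\label{e:7.2}
X_t=x_0+\int_0^tb(s,X_s,\mu^\Pi_s)\,ds+Z_t+\int_0^t\delta(s,X_s,\mu^\Pi_s)\,dL_s+W_t .
\end{equation}

(ii) \emph{Causality.} Fix $t$. Let $\phi$ be a bounded continuous function of $(\omega,Z)_{\cdot\wedge t}$ and $\xi$ a bounded continuous function of $\omega$. Let $\xi_t$ be the conditional expectation of $\xi$ given $\omega_{\cdot\wedge t}$ under the law of $(W,L)$. Given the paths of all the noises up to time $t$, the values of $\phi$ for the $N$ agents are known, and their values of $\xi-\xi_t$ are independent and centered. Thus
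$$
\E\Big(\int\phi\,(\xi-\xi_t)\,d\Pi_N\Big)^2\le C/N .
$$
The function $\xi_t$ can be approximated in $L^1$ by bounded continuous functions, and the $\omega$-marginals of $\E\Pi_N$ and $\E\Pi$ are all equal. So we may pass to the limit and obtain $\int\phi(\xi-\xi_t)d\Pi=0$ a.s. Using countably many $t$, $\phi$ and $\xi$, we conclude that almost surely, under $\Pi$,
\begin{equation}\label{e:7.3}
Z_{\cdot\wedge t}\hbox{ and $\omega$ are conditionally independent given }\omega_{\cdot\wedge t}\quad\hbox{whenever $t/T$ is rational.}
\end{equation}

(iii) \emph{The lower bound.} For a probability measure $P$ on path space, let
$$
\mathcal J(P):=\int\Big[\int_0^Tf(t,X_t,\mu^P_t,\dot Z_t)\,dt+\int_0^Tg(t,X_t,\mu^P_t)\,dL_t+h(X_T,\mu^P_T)\Big]dP,
$$
where the bracket is $+\infty$ unless $Z\in H^1(0,T)$. Then $J_N=\E\mathcal J(\Pi_N)$. The bracket is at least
$$
c_0\int_0^T|\dot Z_t|^2dt-C(1+L_T)\big(1+\sup_t|X_t|\big).
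$$
It is lower semicontinuous in the path and the flow, because $f$ is continuous, coercive and convex in $u$; see \cite{Io}. By \eqref{e:3.3}, the subtracted term is uniformly integrable under the measures $\E\Pi_N$. Fatou's lemma gives $\E\mathcal J(\Pi)\le\liminf J_N$ along the subsequence. In particular, $\dot Z\in L^2(dt\,d\Pi)$ a.s.

We claim that $\mathcal J(\Pi)\ge V$ a.s. Fix a realization of $\Pi$ with the properties established so far, and let $t_k:=kT/n$. Define $u^n:=0$ on $[0,t_1]$. On $(t_k,t_{k+1}]$ with $k\ge1$, let $u^n$ be the projection of $\frac nT(Z_{t_k}-Z_{t_{k-1}})$ onto the ball of radius $n$. Then $u^n\to\dot Z$ in $L^2(dt\,d\Pi)$. By \eqref{e:7.2} and Remark \ref{R:3.4}(i), the cost of $u^n$ under $\Pi$ converges to $\mathcal J(\Pi)$.

By \eqref{e:7.3}, the conditional law of the value of $u^n$ on $(t_k,t_{k+1}]$, given $\omega$ and the earlier values, depends on $\omega$ only through $\omega_{\cdot\wedge t_k}$. We can therefore sample these values successively on the original probability space, using independent uniform variables extracted from $\zeta$. This produces an element of $\mathcal U$ that has the same joint law with $(W,L)$, and so the same cost. The claim follows.

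Applying this to $1/N$-optimal controls, along a subsequence that realizes $\liminf_NV_N$, we get $\liminf_NV_N\ge V$.

(iv) \emph{A fixed field.} If $u^i_t=v(t,X^i_t)$, every limit $\Pi$ in Step (i) is also carried by the closed set of paths with $Z_t=\int_0^tv(s,X_s)ds$. By \eqref{e:7.2} and the uniqueness in Lemma \ref{L:3.3}, $\Pi$ is the law determined by \eqref{e:3.1} with feedback $v$. On this closed set the cost is a continuous function of the path and the flow, and it is uniformly integrable by \eqref{e:3.3}. Hence $J_N(v)\to J(v)$. \qed

\section{Example}\label{S:8}

Let $e$ be a unit vector in $\R^d$, and consider
\begin{equation}\label{e:8.1}
dX_t=u_t\,dt+dW_t,\quad X_0=0,\qquad
J(u)=\E\Big[\frac12\int_0^T|u_t|^2dt-\int_0^Te\cdot X_t\,dL_t\Big].
\end{equation}
Hypotheses \ref{H:3.1} and \ref{H:7.1} hold. The agent is rewarded for its position only while it is active, so its effort should depend on how much activity it still expects.

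Let $\Lambda$ be the predictable projection of $t\mapsto L_T-L_t$. Since $(B,\zeta)$ is independent of $L$, we have $\Lambda_t=\E[L_T-L_t\mid L_{\cdot\wedge t}]$ a.s.\ for each $t$, and $\E\int_0^TW_t\,dL_t=0$. By Fubini's theorem, $\E\int_0^Te\cdot X_t\,dL_t=\E\int_0^T\Lambda_t\,e\cdot u_t\,dt$. Completing the square gives
\begin{equation}\label{e:8.2}
J(u)-V=\frac12\,\E\int_0^T|u_t-\Lambda_te|^2dt .
\end{equation}
The optimal state is $X^*_t=e\int_0^t\Lambda_r\,dr+W_t$. For $t>0$, its conditional law given $L$ is a nondegenerate Gaussian law.

\begin{prop}\label{P:8.1}
Consider problem \eqref{e:8.1}.
\begin{enumerate}
\item[\rm (i)] If $\nu\ne0$, then for every $d$ and $T$, no optimal control has the form $u_t=v(t,X_t)$ with $v$ Borel. In particular, for $d\ge2$ the infimum $\Vpos$ is not attained.
\item[\rm (ii)] Let $d=1$. If the traps are not exponential, then $\Vpos>V$ for some $T>0$. If $S$ is a stable subordinator with index in $(0,1)$, then $\Vpos>V$ for every $T>0$.
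\end{enumerate}
\end{prop}

\pf (i) Suppose that $\Lambda_te=v(t,X^*_t)$ holds $dt\,d\bP$-a.e. Given $L$, the variable $\Lambda_t$ is constant and $X^*_t$ has a positive density. So for a.e.\ $t$, the function $v(t,\cdot)$ is a.e.\ constant and $\Lambda_t$ is deterministic. Then $\Lambda_t=U(T)-U(t)$, that is,
$$
L_t-U(t)=\E[L_T\mid L_{\cdot\wedge t}]-U(T)\qquad\hbox{for a.e.\ }t .
$$
Thus $L-U$ is a continuous martingale of finite variation, and it vanishes on $[0,T]$. As $U$ is strictly increasing, no trap starts before time $T$. By \eqref{e:2.3}, the expected number of such traps is $U(T)\nu(0,\infty)$, so $\nu=0$. The last assertion in (i) follows from Theorem \ref{T:5.2}.

(ii) We may take $e=1$. For $a>0$ with $\bar\nu(a)>0$, let $\nu_a$ be the probability measure on $(0,\infty)$ with tail $\bar\nu(a+r)/\bar\nu(a)$. By \eqref{e:2.3}, the probability that a given time $t$ lies in the interior of a trap starting in $ds$ is $\bar\nu(t-s)U(ds)$. On this event, the remaining length of the trap has conditional law $\nu_{t-s}$ given $L_{\cdot\wedge t}$. Here we use that $t$ is a.s.\ not the endpoint of a trap, since $U$ has no atoms. By the strong Markov property of $S$, on the same event
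$$
\Lambda_t=(U*\nu_{t-s})(T-t):=\int U(T-t-r)\,\nu_{t-s}(dr).
$$

Suppose that $\Vpos=V$ for the horizon $T$, and choose fields $v_n$ with $J(v_n)\to V$. By \eqref{e:8.2}, their states $X^n$ converge uniformly to $X^*$ in $L^2$. Take an independent copy of the whole system and mark it with primes.

Fix $0<r<t\le T$, and let $D_{r,t}$ be the event that $L$ and $L'$ are both constant on $[r,t]$. On this event, $X^n$ and $(X^n)'$ solve the same Lipschitz ordinary differential equation on $[r,t]$, so their order is preserved. Letting $n\to\infty$, we get
$$
\xi\,(\xi+I)\ge0\quad\hbox{a.s.\ on }D_{r,t},\qquad\hbox{where }\ \xi:=X^*_r-(X^*_r)',\quad I:=\int_r^t(\Lambda-\Lambda').
$$
Both $D_{r,t}$ and $I$ are determined by $(L,L')$, while the conditional law of $\xi$ given $(L,L')$ has a positive density. This forces $I=0$ a.s.\ on $D_{r,t}$.

Let $r$ and $t$ range over the rationals. It follows that a.s., $\Lambda_t=\Lambda'_t$ for a.e.\ $t$ that is interior to traps of both copies. By Fubini's theorem,
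\begin{equation}\label{e:8.3}
(U*\nu_{t-s})(T-t)=(U*\nu_{t-s'})(T-t)
\end{equation}
for $dt\,U(ds)\,U(ds')$-a.e.\ triple with $s,s'<t<T$ and $\bar\nu(t-s)\bar\nu(t-s')>0$.

If $S$ is stable with index $\vartheta\in(0,1)$, the tail $(a/(a+r))^\vartheta$ of $\nu_a$ is strictly increasing in $a$. Then $(U*\nu_a)(T-t)$ is strictly decreasing in $a$, which contradicts \eqref{e:8.3}. This proves the assertion for stable subordinators.

For general $S$, suppose that $\Vpos=V$ for every $T$. Then for a.e.\ triple as above, \eqref{e:8.3} holds for all rational $T>t$, and hence for all $T>t$ by continuity. The function $U$ has the nonvanishing Laplace transform $1/(\lambda\Phi(\lambda))$, so $\nu_{t-s}=\nu_{t-s'}$. Thus
\begin{equation}\label{e:8.4}
\bar\nu(a+r)\,\bar\nu(a')=\bar\nu(a'+r)\,\bar\nu(a)\qquad\hbox{for all }r\ge0
\end{equation}
with $(a,a')=(t-s,t-s')$. This identity is trivial when $\bar\nu(a)\bar\nu(a')=0$. Since $U$ charges every interval, \eqref{e:8.4} holds for a dense set of pairs $(a,a')$. By right continuity it holds for all $a,a'>0$.

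If $\nu\ne0$, fix $a'$ with $\bar\nu(a')>0$ and put $\psi(r):=\bar\nu(a'+r)/\bar\nu(a')$. Then $\bar\nu(a+r)=\bar\nu(a)\psi(r)$, and so $\psi(r+r')=\psi(r)\psi(r')$. As $\psi$ is right continuous and decreases from $1$ to $0$, we have $\psi(r)=e^{-\beta r}$ for some $\beta>0$. Hence $e^{\beta a}\bar\nu(a)$ is constant, and the traps are exponential. \qed

Theorems \ref{T:5.2} and \ref{T:6.2} and Proposition \ref{P:8.1}(ii) together give the following classification.

\begin{theorem}\label{T:8.2}
Fix $d\ge1$ and a strictly increasing subordinator $S$. The following are equivalent.
\begin{enumerate}
\item[\rm (i)] For every $T>0$, every $x_0\in\R^d$ and all data satisfying Hypothesis \ref{H:3.1} with $f$ convex in $u$, problem \eqref{e:3.1}--\eqref{e:3.2} has $\Vpos=V$.
\item[\rm (ii)] Either $d\ge2$, or $\nu(r,\infty)=\alpha e^{-\beta r}$ for some $\alpha\ge0$ and $\beta>0$.
\end{enumerate}
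\end{theorem}

\begin{remark}\rm
The condition on $d$ and $\nu$ is also necessary for the last assertion of Theorem \ref{T:7.2}. The agents in \eqref{e:8.1} do not interact, so $J_N(v)=J(v)$ and $V_N\le V$. Under the conditions of Proposition \ref{P:8.1}(ii), every field therefore loses at least $\Vpos-V>0$ per agent, for every $N$.
\end{remark}

\end{document}
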